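# Minimax design and analysis of experiments with a hard-to-change factor

Claude

*Autonomous unpublished manuscript*

**Abstract.** When a factor is costly to change, experimenters group consecutive runs into whole plots and randomize the factor over the groups. The worst-case variance of the estimated effect is then set by the number of whole plots, however many runs each contains. We show that the cost of changing the factor does not force this limit. Take $N$ runs, at most $W$ level changes, and fixed potential outcomes with baseline variance at most $S^2$ and effect variance at most $H^2$. As $N/W\to\infty$ and $H/S\to0$, with $W$ even or large, the minimax mean squared error for the average effect, over all designs and all estimators, is asymptotically
$$\frac1W\left\{\frac{\pi^2S^2}{\log^2(N/W)}+H^2\right\}.$$
Completely randomizing prespecified whole plots therefore loses an unbounded factor, whatever the analysis. A constant effect can be estimated consistently from a single level change, with no smoothness or stationarity of the outcomes. The bound is attained by placing the changes at random and comparing treated and control runs with weights inversely proportional to their squared distance. This estimator is a least-squares coefficient, and it is exactly unbiased under arbitrary effect heterogeneity. We give exact randomization intervals for few changes and conservative cluster-robust intervals for many, and extend the minimax theory to staggered adoption and to arbitrary restrictions on the assignment.

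**Keywords.** Hilbert transform, minimax risk, potential outcome, randomization inference, split-plot design, staggered adoption.

## 1. Introduction

The split-plot design is the standard answer to a practical constraint: some factors cannot be changed from one run to the next (Yates, 1935; Jones and Nachtsheim, 2009). Its design-based theory goes back to Kempthorne (1952) and was freed from additivity by Zhao et al. (2018) and Mukerjee and Dasgupta (2022). Zhao and Ding (2022) supplied the limit theory and justified regression with cluster-robust standard errors. Their results need many whole plots. They set aside the regime of a few whole plots with many sub-plots each, in which the whole-plot effect cannot even be estimated consistently. This agrees with the textbook rule that sub-plots do not replicate the whole-plot treatment. It leaves a prior question open. How precisely can the effect of a hard-to-change factor be estimated by any design, and does the split-plot design reach that precision?

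Earlier work does not settle this. Optimal split-plot designs and run orders with few changes are derived under linear models (Cheng, Martin and Tang, 1998; Goos, 2002). The classical robustness theory of randomization has no budget on changes (Efron, 1971; Wu, 1981; Hooper, 1989). Closest to our question is the literature on switchback experiments, which optimizes fixed or random treatment durations in the presence of carryover (Bojinov, Simchi-Levi and Zhao, 2023; Xiong, Chin and Taylor, 2024; Hu, 2026). To our knowledge, none of it gives a worst-case variance of smaller order than the reciprocal of the number of changes. Our first result is the minimax risk under a budget on changes, with its exact constant, over all estimators and all designs, including adaptive ones. Only effect heterogeneity has to be paid for at the whole-plot rate. The contribution of baseline variation can be divided by the squared logarithm of the number of runs per change.

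Our second result is a simple procedure that attains the bound. The boundaries of the whole plots are randomized, and the effect is estimated by least squares after fractional differencing of order one half. The mechanism has antecedents in other fields. Lukács (1920) recovered the jump of a function from the logarithmic growth of its conjugate Fourier series, and the same logarithm governs triangular truncation of matrices (Mathias, 1993). Drucker (2013) and Qiao and Valiant (2019) showed that the average of an arbitrary bounded sequence of length $N$, over a window of random position and length, can be predicted with squared error of order $1/\log N$. Our estimator combines all window lengths.

Our third result concerns inference. For constant effects, the Fisher randomization test gives exact intervals that shrink at the minimax rate even with two changes. Tests based on a random intervention time are due to Edgington (1975); the rate is what is new here. For heterogeneous effects and many changes, a regression with cluster-robust standard errors gives conservative Wald intervals at the minimax rate.

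We develop the theory for one binary factor and one sequence of runs, and then treat sub-plot factors, transients, staggered adoption and general restrictions. The results concern experiments in which the experimenter chooses where the level changes. They do not apply when whole plots are indivisible, as with animals. All proofs are in the Supplementary Material.

For $v\in\mathbb R^N$, write $\bar v$ for its mean, $\|v\|$ for its Euclidean norm, and $\mathrm{sd}(v)^2=N^{-1}\sum_t(v_t-\bar v)^2$. The Moore–Penrose inverse of $B$ is $B^+$. Logarithms are natural, and $C$ denotes an absolute constant that may change from line to line.

## 2. Setting

### 2.1. Motivating examples

**Example 1.** A plant processes a long sequence of parts at one of two furnace temperatures, and can afford only a few temperature changes. A split-plot design cuts the sequence into shifts and randomizes the temperature by shift.

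**Example 2.** Several sites report an outcome daily. Each can adopt a new procedure once and cannot revert. The experimenter chooses the adoption dates.

In both examples measurements are plentiful, changes are scarce, and the outcomes may drift or jump for reasons unrelated to the treatment.

### 2.2. Potential outcomes, budgets and minimax risk

Run $t=1,\dots,N$ has fixed potential outcomes $Y_t(0)$ and $Y_t(1)$. It receives level $Z_t\in\{0,1\}$, and we observe $Y_t=Y_t(Z_t)$. As in Zhao and Ding (2022), an outcome depends only on the treatment of its own unit, and all randomness comes from the assignment. Define
$$\tau_t=Y_t(1)-Y_t(0),\qquad m_t=\{Y_t(1)+Y_t(0)\}/2,$$
so that $Y_t=m_t+(Z_t-1/2)\tau_t$. The estimand is $\tau=N^{-1}\sum_t\tau_t$. Let $S_m$ and $S_\tau$ be the standard deviations of the baselines $(m_t)$ and the effects $(\tau_t)$. For $S>0$ and $H\ge0$, let $\mathcal P(S,H)$ be the set of populations with $S_m\le S$ and $S_\tau\le H$. Nothing is assumed about how the outcomes are arranged along the sequence.

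A design has *budget* $W$ if $Z_t\ne Z_{t+1}$ for at most $W$ values of $t$. It may choose $Z_t$ using the earlier outcomes and external randomness. Put
$$M=N/W,\qquad L=\log M,$$
and define the minimax risk
$$R(N,W;S,H)=\inf\ \sup_{\mathcal P(S,H)}E(\hat\tau-\tau)^2,$$
where the infimum is over all designs with budget $W$ and all estimators.

Proposition 1 shows that neither a new analysis of the usual design nor a new design with the usual analysis can improve the whole-plot rate.

**Proposition 1.** *(i) Fix any partition of the runs into $n$ consecutive whole plots, and assign $n_1\ge1$ of them to level 1 and $n_0\ge1$ to level 0 completely at random. The expected number of changes is $\bar W=2n_0n_1/n$. Every estimator has worst-case risk at least $S^2/(8\bar W)$ over $\mathcal P(S,0)$.*

*(ii) Under any nonadaptive design with budget $W\le N/8$ that always uses both levels, the difference in means has worst-case risk at least $S^2/(32W)$ over $\mathcal P(S,0)$.*

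## 3. The inverse-square estimator

Arrange the runs on a circle, with *gap* $t$ between runs $t$ and $t+1$ modulo $N$. The circle only serves to define the procedure and imposes nothing on the outcomes. Give two runs $s,u$ at circular distance $r\ge1$ the weight
$$\lambda_{su}=\lambda_r=\frac1N\left\{\cot\frac{\pi(r-1/2)}N-\cot\frac{\pi(r+1/2)}N\right\}.$$
This is positive, and close to $1/(\pi r^2)$ for $1\ll r\ll N$. The *inverse-square estimator* averages all differences between a treated and a control run:
$$\hat\tau=\frac1{I(Z)}\sum_{s:Z_s=1}\ \sum_{u:Z_u=0}\lambda_{su}(Y_s-Y_u),\qquad I(Z)=\sum_{s:Z_s=1}\ \sum_{u:Z_u=0}\lambda_{su}.$$

Let $(\nabla v)_t=v_{t+1}-v_t$ be the circular difference operator, and put $\Lambda=(\nabla^\top\nabla)^{1/2}$ and $\mathcal H=\nabla\Lambda^+$. The matrix $\mathcal H$ is a discrete Hilbert transform.

**Proposition 2.** *We have $I(Z)=Z^\top\Lambda Z$, and $\hat\tau$ is the coefficient from the least-squares fit of $\Lambda^{1/2}Y$ on $\Lambda^{1/2}Z$. Moreover,*
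$$\hat\tau=\tau_Z+\frac{(\nabla Z)^\top\mathcal Hm}{I(Z)},\qquad \tau_Z=\frac1{I(Z)}\sum_{s:Z_s=1}\ \sum_{u:Z_u=0}\lambda_{su}\frac{\tau_s+\tau_u}2,\tag{1}$$
*and $\mathcal Hm$ has mean zero and standard deviation $S_m$.*

The matrix $\Lambda^{1/2}$ is a symmetric version of differencing of order one half (Hosking, 1981). The quantity $\tau_Z$ is a convex combination of the unit-level effects.

Identity (1) explains the gain. Each change adds one entry of $\mathcal Hm$, with a sign, to the numerator of the error. At a random location this entry has root mean square $S_m$, whatever $m$ is. Each change also adds about $\sum_{r\le M}r\lambda_r\approx L/\pi$ to the denominator, because $r$ pairs at distance $r$ straddle it.

## 4. Design-based properties under random boundaries

### 4.1. Finite-sample results

Let $W$ be even with $2\le W\le N/2$, and fix a threshold $i_0>0$. The *random-boundary design* has two steps.

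(I) Choose $W$ of the $N$ gaps completely at random. Set $Z_1$ by a fair coin, and change the level at each chosen gap.

(II) Accept $Z$ if $I(Z)\ge i_0$, and otherwise repeat step (I).

Step (II) is a rerandomization (Morgan and Rubin, 2012) that discards assignments whose changes are bunched together. Let $p$ be its acceptance probability, assumed positive, and put
$$\kappa^2=\frac{WN}{(N-W+1)\,p\,i_0^2}.$$

**Theorem 4.1.** *Under the random-boundary design, for every population, $E(\hat\tau)=\tau$ and*
$$\mathrm{var}(\hat\tau)=E(\hat\tau-\tau_Z)^2+E(\tau_Z-\tau)^2,$$
*where*
$$E(\hat\tau-\tau_Z)^2\le\kappa^2S_m^2,\qquad E(\tau_Z-\tau)^2\le\frac{W(L+C)^2}{\pi^2p\,i_0^2}\,S_\tau^2 .$$
*With $i_0=W(L-L^{1/2})/\pi$, we have $p=1-O(L^{-1/2})$ and*
$$\mathrm{var}(\hat\tau)\le\frac{1+O(L^{-1/2})}W\left(\frac{\pi^2S_m^2}{L^2}+S_\tau^2\right)\tag{2}$$
*as $M\to\infty$, uniformly in $W$ and in the population.*

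We use this threshold from now on, except in Section 7. Then $\kappa\sim\pi/(W^{1/2}L)$. In particular, with $W$ fixed and $S_m$ bounded, $\hat\tau-\tau_Z\to0$ in mean square as $N\to\infty$. Under constant effects $\tau_Z=\tau$, so consistency holds with a fixed number of whole plots.

### 4.2. The minimax risk

The next theorem shows that both terms in (2), including their constants, are unavoidable.

**Theorem 4.2.** *Let $M\to\infty$ and $H/S\to0$, with $W\ge1$ varying arbitrarily. Then*
$$R(N,W;S,H)\ge\frac{1-o(1)}W\left(\frac{\pi^2S^2}{L^2}+H^2\right).$$
*If $W$ is even or $W\to\infty$, the two sides are asymptotically equal. Moreover, there is an absolute constant $M_0$ such that $R(N,W;S,H)$ is within absolute constant factors of $W^{-1}(S^2/L^2+H^2)$ for all $W\ge2$, $M\ge M_0$ and $H\le2S$.*

By Proposition 1(i), a split-plot design with the same expected number of changes loses a factor of order at least $\min(L^2,S^2/H^2)$. This factor is unbounded when the whole plots are long and the effects vary much less than the baselines.

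The least favorable baselines in the proof are log-correlated Gaussian sequences, which have equal variation at every scale. This is a realistic adversary: McCullagh and Clifford (2006) found that logarithmic covariances describe crop yields in uniformity trials.

## 5. Interval estimation

### 5.1. Fisher randomization test

For a fixed vector $v$, let $T(z,v)=z^\top\Lambda v/I(z)$. To test that all effects equal $\tau_0$, compare $|T(Z,Y-\tau_0Z)|=|\hat\tau-\tau_0|$ with the distribution of $|T(Z',Y-\tau_0Z)|$, where $Z'$ is a fresh draw from the design. Let $\mathcal C$ be the set of $\tau_0$ whose $p$-value exceeds $\alpha$.

**Theorem 5.1.** *Under the random-boundary design and constant effects, $\mathbb P(\tau\in\mathcal C)\ge1-\alpha$. If $\kappa^2\le\alpha$, the expected diameter of $\mathcal C$ is at most $8\kappa S_m/\alpha^{1/2}$.*

The diameter is thus of order at most $S_m/(W^{1/2}L)$, and the interval does not require knowledge of $S_m$.

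### 5.2. Cluster-robust Wald intervals

To allow heterogeneous effects, split $N=Gn$ runs into $G\ge2$ segments of length $n$. Apply the random-boundary design with two changes independently in each segment. This uses at most $3G-1$ changes. In this subsection, $L=\log(n/2)$.

Let $\hat\tau_g$ be the inverse-square estimator in segment $g$, and let $\bar\tau_g$ be the average effect there. Define
$$\check\tau=G^{-1}\sum_g\hat\tau_g,\qquad \hat V=\{G(G-1)\}^{-1}\sum_g(\hat\tau_g-\check\tau)^2 .$$
Both are regression outputs. Pool the segment regressions of Proposition 2, weighting segment $g$ by the reciprocal of its value of $I$. The coefficient is $\check\tau$, and its robust variance clustered by segment, multiplied by $G/(G-1)$, is $\hat V$.

Let $\bar S^2$ be the average within-segment variance of $m$, and let
$$Q=N^{-1}\sum_{a=0,1}\sum_g\sum_{t\in g}\{Y_t(a)-\bar Y_g(a)\}^4,$$
where $\bar Y_g(a)$ is the segment mean of $Y_t(a)$.

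**Condition 1.** As $G,n\to\infty$, $\bar S>0$ and $L^4Q/(G\bar S^4)\to0$.

When $Q/\bar S^4$ is bounded, this asks only that $G$ grow faster than $\log^4n$.

**Theorem 5.2.** *We have $E(\check\tau)=\tau$ and*
$$E(\hat V)=\mathrm{var}(\check\tau)+\frac{\sum_g(\bar\tau_g-\tau)^2}{G(G-1)}\le\frac{1+O(L^{-1/2})}{G-1}\left(\frac{\pi^2S_m^2}{2L^2}+S_\tau^2\right).$$
*Under Condition 1, $(\check\tau-\tau)/\mathrm{var}(\check\tau)^{1/2}\rightsquigarrow\mathcal N(0,1)$ and $\hat V/E(\hat V)\to1$ in probability.*

The Wald interval based on $(\check\tau,\hat V)$ is therefore asymptotically conservative, as in the split-plot theory. In the regime of Theorem 4.2, its squared standard error is asymptotically at most three times the minimax risk for the same budget.

## 6. Extensions

### 6.1. Sub-plot factors and transients

Suppose an easy-to-change binary factor $B$ is assigned independently of $Z$, with probability one half for each run. Conditionally on $B$, Theorem 4.1 applies to the potential outcomes $Y_t(a,B_t)$. Averaging over $B$ shows that $\hat\tau$ is exactly unbiased for the standard main effect of the hard-to-change factor.

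Next suppose that the effect is constant, except that the $r\ge1$ runs after each change are disturbed arbitrarily. Form batches of $r\lceil\log(M/r)\rceil$ consecutive runs, allow changes only between batches, and discard the first $r$ runs of every batch. Treat the batch means as runs. As $M/r\to\infty$, the retained fraction tends to one, so the baseline variance of the batch means is at most $\{1+o(1)\}S_m^2$. For even $W$, Theorem 4.1 then bounds the variance by $\{1+o(1)\}\pi^2S_m^2/\{W\log^2(M/r)\}$.

### 6.2. Staggered adoption

Consider Example 2 with $W$ sequences of length $M$. Each starts at level 0 and changes at most once.

**Theorem 6.1.** *As $M\to\infty$, uniformly in $W\ge1$, the minimax risk over $\mathcal P(S,0)$ among all such designs and all estimators is $\{1+o(1)\}\pi^2S^2/(WL^2)$.*

*It is attained as follows. Draw $T_1,\dots,T_W$ independently and uniformly from $\{1,\dots,M\}$, and treat sequence $i$ after time $T_i$. With $\mathcal H$ defined on a circle of length $M$, use the estimator*
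$$\sum_i(\mathcal HY_i)_{T_i}\Big/\sum_i(\mathcal HZ_i)_{T_i},$$
*where $Y_i,Z_i\in\mathbb R^M$ are the outcomes and levels of sequence $i$. Rerandomize until the denominator is at least $W(L-L^{1/2})/\pi$.*

The case $W=1$ is a before-and-after comparison with a random intervention time. It estimates a constant effect with mean squared error at most $\{1+o(1)\}\pi^2S_m^2/\log^2N$, for every baseline sequence.

### 6.3. Arbitrary restrictions on the assignment

Let $\mathcal Z\subset\{0,1\}^N$ be any set of feasible assignments that contains a nonconstant one. Write $x(z)=z-\bar z1_N$. For a distribution $\nu$ on $\mathcal Z$, let $\Sigma_\nu=E_\nu\{x(Z)x(Z)^\top\}$, and define
$$\Gamma=N^{-1}\max_\nu\big(\mathrm{tr}\,\Sigma_\nu^{1/2}\big)^2 .$$

**Theorem 6.2.** *The minimax risk over $\mathcal P(S,0)$, among all distributions on $\mathcal Z$ and all estimators, lies between $S^2/(16\Gamma)$ and $S^2/\Gamma$. The upper bound is met by a maximizing $\nu$ together with generalized least squares with weight matrix $(\Sigma_\nu^{1/2})^+$.*

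Once the estimator is free, restrictions on randomization are thus measured by $\mathrm{tr}\,\Sigma_\nu^{1/2}$, in place of the largest eigenvalue used by Efron (1971). The duality behind this result is known. The quantity $\Gamma^{1/2}$ is a factorization norm of the kind used in differential privacy (Edmonds, Nikolov and Ullman, 2020), and optimal design-based weights have been studied as instruments by Borusyak and Hull (2025).

## 7. Numerical example

The gain does not require very long whole plots. Fix $M>2$, let $W\to\infty$, and assume constant effects. Take $i_0$ to be $1-W^{-1/4}$ times the mean of $I(Z)$ in step (I). Section S4 shows that
$$W\kappa^2\to\frac{\pi^2q}{4(1-1/M)\,\mathrm{artanh}^2(q^{1/2})},\qquad q=1-2/M.\tag{3}$$
A balanced split-plot design with $2W$ equal whole plots has $W$ changes on average. Its difference in means has worst-case variance $4S^2/(2W-1)$. Table 1 compares the two.

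**Table 1.** Limiting worst-case variance, in units of $S^2/W$.

| Runs per change, $M$ | 10 | 30 | 100 | 1000 |
|---|---|---|---|---|
| Split-plot design | 2 | 2 | 2 | 2 |
| Random boundaries, upper bound (3) | 1.05 | 0.58 | 0.35 | 0.17 |
| Ratio | 1.9 | 3.5 | 5.7 | 11.7 |

## 8. Discussion

When the experimenter can choose where a hard-to-change factor changes, those locations are worth randomizing. The runs within a whole plot then carry information about the whole-plot effect for every baseline sequence, and only effect heterogeneity remains subject to the rate $1/W$.

The results have three limits. First, the comparison is of worst cases. If the baselines resemble white noise, the difference in means is more precise than $\hat\tau$, and we have not studied a data-driven choice between them. Second, an error created by resetting the factor and lasting until the next reset is outside the potential-outcome model, and random boundaries do not reduce it. Third, the lower bound is for populations of bounded variance. The upper bounds apply to outcomes of bounded range, but we do not claim that they are sharp for that smaller class.

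---

# Supplementary Material

Section S1 collects algebraic facts and proves Proposition 2. Sections S2 and S3 give established and new lemmas. Section S4 proves the remaining results.

## S1. Notation and useful facts

Write $\ell=(L+C_0)/\pi$, where the absolute constant $C_0$ is large enough for all the bounds below. A subscript 0 on $E$, $\mathrm{var}$ or $\mathbb P$ refers to step (I) of the design. A pair of runs is *discordant* if their levels differ.

**The circle.** The circulant matrix $\Lambda$ has eigenvalues $2\sin(\pi k/N)$ for $k=0,\dots,N-1$. For odd $j$ we have $\sum_{k=0}^{N-1}\sin(\pi kj/N)=\cot\{\pi j/(2N)\}$. The entry of $\Lambda$ at lag $r\ge1$ is therefore
$$\frac1N\sum_k2\sin\frac{\pi k}N\cos\frac{2\pi kr}N=\frac1N\sum_k\left\{\sin\frac{\pi k(2r+1)}N-\sin\frac{\pi k(2r-1)}N\right\}=-\lambda_r .$$
Since $\Lambda1_N=0$,
$$z^\top\Lambda v=\sum_{s<u}\lambda_{su}(z_s-z_u)(v_s-v_u).\tag{S1}$$
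Since $\nabla^\top\nabla=\Lambda^2$ and the kernel of $\Lambda$ is spanned by $1_N$,
$$z^\top\Lambda v=(\nabla z)^\top\mathcal Hv,\qquad\|\mathcal Hv\|^2=N\,\mathrm{sd}(v)^2,\qquad1_N^\top\mathcal Hv=0.\tag{S2}$$
For treated $s$ and control $u$, we have $Y_s-Y_u=m_s-m_u+(\tau_s+\tau_u)/2$. Together with (S1) and (S2), this proves Proposition 2.

Next, $\lambda_r=\pi N^{-2}\int_{r-1/2}^{r+1/2}\csc^2(\pi x/N)\,dx$, and $0\le\csc^2u-u^{-2}\le C$ on $(0,3\pi/4]$. Hence, for $1\le r\le N/2$,
$$0\le\lambda_r-\frac1{\pi(r^2-1/4)}\le\frac C{N^2}.$$
It follows that, for $1\le r,R\le N/2$,
$$\frac1{\pi r^2}\le\lambda_r\le\frac C{r^2},\qquad\sum_{r\le R}r\lambda_r\le\frac{\log R+C}\pi.\tag{S3}$$

**The path.** Let $\Lambda^\circ_n$ be the square root of the graph Laplacian of a path with $n\ge2$ vertices. If $v\in\{0,1\}^n$ has $k$ changes, then
$$v^\top\Lambda_n^\circ v\le k\,\frac{\log n+C}\pi,\qquad \mathrm{tr}\,(\Lambda_n^\circ)^+\le n\,\frac{\log n+C}\pi.\tag{S4}$$

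For the first bound, let $\tilde v=(v_1,\dots,v_n,v_n,\dots,v_1)$. The isometry $v\mapsto\tilde v/\sqrt2$ intertwines the Laplacians of the path and of the circle of length $2n$, and hence their square roots. So $v^\top\Lambda_n^\circ v=\tilde v^\top\Lambda\tilde v/2$. The vector $\tilde v$ has $2k$ circular changes, and so at most $2kr$ discordant pairs at distance $r$. Now apply (S1) and (S3).

For the second bound, the nonzero eigenvalues of $\Lambda_n^\circ$ are $2\sin\{\pi j/(2n)\}$ for $j=1,\dots,n-1$, and $\csc u\le u^{-1}+1$ on $(0,\pi/2]$.

## S2. Established lemmas

**Lemma S1** (Diaconis and Shahshahani, 1987). *Let $A$ and $A'$ be uniformly random subsets of $\{1,\dots,N\}$ of sizes $W$ and $W-1$, where $1\le W<N$. For every real function $F$ on subsets,*
$$\mathrm{var}\,F(A)\le\frac WN\,E\sum_{t\notin A'}\{F(A'\cup\{t\})-F(A')\}^2 .$$

This is a restatement of the spectral gap $N/\{W(N-W)\}$ of the Bernoulli–Laplace chain. The chain that deletes a random element to obtain $A'$, and then adds a random element outside $A'$, is its lazy version with holding probability $1/(N-W+1)$. Its gap is $N/\{W(N-W+1)\}$ and its Dirichlet form is $E\,\mathrm{var}\{F(A)\mid A'\}$. The conditional variance is at most the conditional mean square about $F(A')$.

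**Lemma S2** (Vatutin and Mikhailov, 1982). *A hypergeometric variable $X$ is distributed as a sum of independent Bernoulli variables.*

If their success probabilities are $p_i$, then
$$|E(-1)^X|=\prod_i\{1-4p_i(1-p_i)\}^{1/2}\le\exp\{-2\,\mathrm{var}(X)\}.\tag{S5}$$

## S3. New lemmas

In Lemmas S3–S5, $W$ is even and $2\le W\le N/2$. The first lemma shows that the alternating signs of the changes cost essentially nothing compared with independent signs.

**Lemma S3.** *For every $f\in\mathbb R^N$, $E_0\{(\nabla Z)^\top f\}^2\le W\|f\|^2/(N-W+1)$.*

*Proof.* If the chosen gaps are $A=\{t_1<\dots<t_W\}$, then $(\nabla Z)^\top f=\pm\sum_j(-1)^{j-1}f_{t_j}$. Work in the exterior algebra of $\mathbb R^N$ with its standard orthonormal basis $(e_A)$, and put $\omega=\sum_{|B|=W-1}e_B$. Then
$$f\wedge\omega=\sum_{|A|=W}\Big\{\sum_j(-1)^{j-1}f_{t_j}\Big\}e_A .$$
Expanding in an orthonormal basis of $\mathbb R^N$ whose first vector is parallel to $f$ shows that $\|f\wedge\omega\|\le\|f\|\,\|\omega\|$. The expectation is therefore at most $\|f\|^2\binom N{W-1}/\binom NW=W\|f\|^2/(N-W+1)$. ∎

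**Lemma S4.** *Every outcome of step (I) has $I(Z)\le W\ell$. Also, $E_0I(Z)\ge W(L-C)/\pi$ and*
$$\mathbb P_0\{I(Z)<W(L-L^{1/2})/\pi\}\le CL^{-1/2}.$$

*Proof.* There are at most $\min(rW,N)$ discordant pairs at distance $r$. By (S3),
$$I(Z)\le W\sum_{r\le M}r\lambda_r+N\sum_{M<r\le N/2}\lambda_r\le W\ell.$$

Let $X$ be the number of chosen gaps among $r$ consecutive ones. Then
$$\mathbb P_0(X=1)\ge E_0X-E_0\{X(X-1)\}\ge r/M-r^2/M^2.$$
There are $N$ pairs at each distance $r\le M/2$, so
$$E_0I(Z)\ge\frac W\pi\sum_{r\le M/2}\Big(\frac1r-\frac1M\Big)\ge\frac{W(L-C)}\pi .$$
The last claim is Markov's inequality for $W\ell-I(Z)$, which is nonnegative and has mean at most $CW$. ∎

**Lemma S5.** *For $\delta\in\mathbb R^N$, let $F=\sum_{s<u}\lambda_{su}(\delta_s+\delta_u)1(Z_s\ne Z_u)$. Then $\mathrm{var}_0(F)\le4\ell^2W\|\delta\|^2/N$.*

*Proof.* Let $[s,u]=[u,s]$ be the set of gaps on the shorter arc between $s$ and $u$, with a fixed choice for antipodal pairs. For any set $A$ of gaps, define
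$$F(A)=\sum_{s<u}\lambda_{su}(\delta_s+\delta_u)\,1(|A\cap[s,u]|\text{ is odd}).$$
This equals $F$ when $A$ is the set of chosen gaps. Let $A'$ be a uniformly random set of $W-1$ gaps. For $t\notin A'$,
$$F(A'\cup\{t\})-F(A')=\sum_s\delta_sb_{st},\qquad b_{st}=\sum_{u:\,t\in[s,u]}\lambda_{su}(-1)^{|A'\cap[s,u]|}.$$
The last formula defines $b_{st}$ for every $t$.

Fix $s$ and $t$. Let $d=d(s,t)\ge1$ be the number of gaps on the shortest route from run $s$ up to and including gap $t$. The runs $u$ appearing in $b_{st}$ lie on one side of $s$, at distinct distances $r\in[d,N/2]$. The product of the signs at distances $r$ and $r'$ is $(-1)^X$, where $X$ counts the points of $A'$ in $j=|r-r'|\le N/2$ consecutive gaps. We have
$$\mathrm{var}(X)=j\,\frac{W-1}N\Big(1-\frac{W-1}N\Big)\frac{N-j}{N-1}\ge\frac j{8M}.$$
By (S5), the second-moment matrix of the signs has absolute row sums at most $\sum_{j\in\mathbb Z}e^{-|j|/(4M)}\le9M$.

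Bound the terms with $r\le M$ by their absolute values, and use this row-sum bound for the others. With (S3), this gives
$$(Eb_{st}^2)^{1/2}\le\phi(d):=\sum_{d\le r\le M}\lambda_r+CM^{1/2}\max(d,M)^{-3/2}.$$
Moreover, $\sum_{d\ge1}\phi(d)\le\sum_{r\le M}r\lambda_r+C\le\ell$.

Each value of $d$ occurs at most twice in each row and each column of the matrix $[\phi\{d(s,t)\}]$. Its row and column sums, and hence its operator norm, are at most $2\ell$. By Minkowski's inequality,
$$\sum_tE\Big(\sum_s\delta_sb_{st}\Big)^2\le\sum_t\Big[\sum_s|\delta_s|\,\phi\{d(s,t)\}\Big]^2\le4\ell^2\|\delta\|^2 .$$
Lemma S1 completes the proof. ∎

The lower bounds use Gaussian priors that nearly concentrate on the parameter set, following Pinsker (1980). We record the form needed.

**Lemma S6.** *Fix a design. Suppose a prior on the population gives $\mathcal P(S,H)$ probability at least $1-\epsilon$, and the posterior of $\tau$ is almost surely Normal with variance at least $V$. Then, for every estimator and every $a>0$,*
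$$\sup_{\mathcal P(S,H)}E(\hat\tau-\tau)^2\ge V\{E\min(\zeta^2,a)-a\epsilon\},\qquad\zeta\sim\mathcal N(0,1).$$
*If $\epsilon\le1/4$, the supremum is at least $V/4$.*

*Proof.* Consider the loss $\min\{(\hat\tau-\tau)^2,aV\}$. Under a Normal posterior its expectation is minimized at the posterior mean, so it is at least $VE\min(\zeta^2,a)$. Its Bayes risk is at most the supremum plus $aV\epsilon$. For the last claim, take $a=1$ and use $E\min(\zeta^2,1)>1/2$. ∎

## S4. Proof of the main results

**Proof of Proposition 1.** (i) Each of the $n-1$ boundaries is a change with probability $2n_0n_1/\{n(n-1)\}$, which gives $\bar W$.

Let all effects equal $\mu\sim\mathcal N(0,\sigma_\mu^2)$. On whole plot $w$, let $m_t=u_w+\mu(1/2-n_1/n)$, with independent $u_w\sim\mathcal N(0,S^2/4)$. Then $ES_m^2\le S^2/4$, so $\mathbb P(S_m>S)\le1/4$. The data are the assignments and the values $u_w+\mu(Z_w-n_1/n)$. The posterior of $\mu$ is Normal with precision
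$$\sigma_\mu^{-2}+4n_0n_1/(nS^2)=\sigma_\mu^{-2}+2\bar W/S^2.$$
Apply Lemma S6 and let $\sigma_\mu\to\infty$.

(ii) Cut the runs into $J=8W$ consecutive blocks of size at most $2N/J$. Let $m$ equal $\pm S$ on each block, with independent fair signs. Given $Z$, the mean squared error averaged over the signs is $S^2\sum_bw_b^2$, where $w_b$ is the total signed weight of block $b$ in the difference in means.

Blocks containing a change cover at most $N/4$ runs. So at least half of the larger arm lies in blocks without a change, and $\sum_b|w_b|\ge1/2$. By the Cauchy–Schwarz inequality, $\sum_bw_b^2\ge1/(4J)=1/(32W)$. ∎

**Proof of Theorem 4.1.** Since $W$ is even, step (I) draws uniformly from the binary sequences with exactly $W$ circular changes. This law and the acceptance event are invariant under rotations and under $Z\mapsto1-Z$.

Rotation invariance gives each $\tau_t$ the expected weight $1/N$ in $\tau_Z$, so $E\tau_Z=\tau$. The map $Z\mapsto1-Z$ preserves $\tau_Z$ and reverses the sign of $\hat\tau-\tau_Z$ in (1). Hence $\hat\tau-\tau_Z$ has mean zero and is uncorrelated with $\tau_Z$. This proves unbiasedness and the variance decomposition.

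By (1), (S2) and Lemma S3,
$$E(\hat\tau-\tau_Z)^2\le\frac{E_0\{(\nabla Z)^\top\mathcal Hm\}^2}{p\,i_0^2}\le\kappa^2S_m^2 .\tag{S6}$$

Now take $\delta_t=\tau_t-\tau$ in Lemma S5, so that $\tau_Z-\tau=F/\{2I(Z)\}$. By rotation invariance, $E_0F$ is a multiple of $\sum_t\delta_t=0$. Therefore
$$E(\tau_Z-\tau)^2\le\frac{\mathrm{var}_0(F)}{4p\,i_0^2}\le\frac{W\ell^2S_\tau^2}{p\,i_0^2}.$$
Lemma S4 gives the claim about $p$, and substitution gives (2). ∎

**Proof of Theorem 4.2.** The upper bounds follow from (2), using $W-1$ changes when $W\ge3$ is odd. For the lower bound, fix $\eta\le1/3$ with $1/\eta$ an integer.

*The prior.* Cut the runs into $J=W/\eta^3$ consecutive blocks whose sizes $n_b$ differ by at most one. For large $M$, we have $2\le n_b\le2N/J\le M$. Put
$$s^2=(1-2\eta)S^2,\qquad\sigma^2=\eta S^2,\qquad h^2=(1-\eta)H^2,\qquad v=s^2/\ell^2+h^2 .$$
Let the baseline vector of block $b$ be $\mathcal N(0,K_b)$, where
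$$K_b=(s^2/\ell)(\Lambda_{n_b}^\circ)^++\sigma^21_{n_b}1_{n_b}^\top .$$
Let every effect in block $b$ equal $\mu+\delta_b$, where $\delta_b\sim\mathcal N(0,h^2)$ and $\mu\sim\mathcal N(0,\sigma_\mu^2)$. All these variables are independent. Take $\sigma_\mu$ so large that $\sigma_\mu^{-2}=o(W/v)$.

*The prior nearly concentrates on $\mathcal P(S,H)$.* By (S4), $\mathrm{tr}\,K_b\le(1-\eta)n_bS^2$. So $\|m\|^2/N$ has mean at most $(1-\eta)S^2$ and variance at most $2\sum_b(n_bS^2/N)^2\le4S^4/J$. Chebyshev's inequality gives
$$\mathbb P(S_m>S)\le4/(J\eta^2)\le4\eta.$$
The same argument applied to $\sum_bn_b\delta_b^2/N$ gives $\mathbb P(S_\tau>H)\le4\eta$.

*The posterior.* Fix an assignment $z$, and let $x_b$ be the restriction of $z-1/2$ to block $b$. Given $(\mu,\delta)$, the block outcomes are independent $\mathcal N\{(\mu+\delta_b)x_b,K_b\}$ vectors. Under an adaptive design, the joint density of $(Z,Y)$ is this density times assignment probabilities that do not involve $(\mu,\delta)$. The posterior of $(\mu,\delta)$ is therefore the Normal posterior computed as if the realized assignment had been fixed.

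Let $k_b$ be the number of changes inside block $b$, so that $\sum_bk_b\le W$. We have
$$K_b^{-1}=(\ell/s^2)\Lambda^\circ_{n_b}+(\sigma n_b)^{-2}1_{n_b}1_{n_b}^\top.$$
Hence (S4) gives
$$i_b:=x_b^\top K_b^{-1}x_b\le k_b\ell^2/s^2+1/(4\sigma^2).$$

After integrating out $\delta_b$, block $b$ contributes $\psi(i_b)$ to the precision of $\mu$, where $\psi(i)=i/(1+h^2i)$. This function is increasing and subadditive, with $\psi(i)\le i$ and $\psi(\ell^2/s^2)=1/v$. Since $k_b$ is an integer,
$$\psi(i_b)\le k_b/v+1/(4\sigma^2).$$
Because $v/S^2\to0$, the posterior precision of $\mu$ is at most
$$\sigma_\mu^{-2}+\frac Wv\Big(1+\frac v{4\eta^4S^2}\Big)=\{1+o(1)\}\frac Wv .$$

Finally, $\tau=\mu+\sum_bn_b\delta_b/N$. The second term has prior variance at most $2h^2/J\le2\eta^3v/W$, and its posterior variance is no larger. By the triangle inequality, the posterior standard deviation of $\tau$ is at least
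$$(v/W)^{1/2}\{1-(2\eta^3)^{1/2}-o(1)\},$$
uniformly over designs and data.

*Conclusion.* Lemma S6 gives
$$\liminf\frac{W\,R(N,W;S,H)}v\ge E\min\big[\{1-(2\eta^3)^{1/2}\}^2\zeta^2,\ a\big]-8a\eta .$$
Also, $v\ge\{1-2\eta-o(1)\}(\pi^2S^2/L^2+H^2)$. Letting $\eta\to0$ and then $a\to\infty$ proves the asymptotic lower bound.

It follows that there are absolute constants $M_0$ and $\epsilon_0\in(0,1)$ such that $R\ge(\pi^2S^2/L^2+H^2)/(2W)$ whenever $M\ge M_0$ and $H\le\epsilon_0S$. Since $R$ is nondecreasing in $H$, the same bound multiplied by $\epsilon_0^2/4$ holds for all $H\le2S$. ∎

**Proof of Theorem 5.1.** At $\tau_0=\tau$, the vector $Y-\tau Z=Y(0)$ is fixed. The randomization $p$-value is therefore valid, which gives the coverage.

Inequality (S6) says that $E\,T(Z',v)^2\le\kappa^2\,\mathrm{sd}(v)^2$ for every fixed $v$. For $v=Y-\tau_0Z$ we have $\mathrm{sd}(v)\le S_m+|\tau-\tau_0|/2$. By Chebyshev's inequality, every $\tau_0\in\mathcal C$ satisfies
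$$|\hat\tau-\tau_0|\le\kappa\alpha^{-1/2}(S_m+|\tau-\tau_0|/2).$$
If $\kappa^2\le\alpha$, this implies $|\tau_0-\tau|\le2|\hat\tau-\tau|+2\kappa S_m\alpha^{-1/2}$. The bound on the diameter follows because $E|\hat\tau-\tau|\le\kappa S_m$. ∎

**Proof of Theorem 5.2.** Put $e_g=\hat\tau_g-\bar\tau_g$, $d_g=\bar\tau_g-\tau$ and $s^2=\sum_g\mathrm{var}(e_g)$. The $e_g$ are independent, and they are centered by Theorem 4.1. Hence $\check\tau$ is unbiased with variance $s^2/G^2$, and
$$\sum_g(\hat\tau_g-\check\tau)^2=\sum_ge_g^2+2\sum_ge_gd_g+\|d\|^2-G\bar e^2 .\tag{S7}$$
Taking expectations gives the formula for $E\hat V$. For its upper bound, apply (2) in each segment. Then use $\bar S^2\le S_m^2$, and the fact that $S_\tau^2$ is the average within-segment variance of the effects plus $\|d\|^2/G$.

*A lower bound on $s^2$.* Let $S_g^2$ be the variance of $m$ in segment $g$, and let $f=\mathcal Hm$ within that segment. By (S2), the two chosen gaps satisfy
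$$E_0(f_{t_1}-f_{t_2})^2=2\|f\|^2/(n-1)\ge2S_g^2.$$
Since $(f_{t_1}-f_{t_2})^2\le2(f_{t_1}^2+f_{t_2}^2)$ and the rejection event is rotation invariant, rejected assignments contribute at most $4(1-p)S_g^2$ to this expectation. Also $I\le2\ell$ by Lemma S4. Once $p\ge3/4$, the variance decomposition in Theorem 4.1 gives $\mathrm{var}(e_g)\ge S_g^2/(4\ell^2)$. Thus $s^2\ge G\bar S^2/(4\ell^2)$.

*Fourth moments.* The estimator $\hat\tau_g$ is a weighted mean of the $Y_t(1)$ minus a weighted mean of the $Y_t(0)$. The weights are nonnegative, and by rotation invariance each has expectation $1/n$. Jensen's inequality and $(x-y)^4\le8(x^4+y^4)$ give $\sum_gEe_g^4\le8GQ$. By Condition 1, this is $o(s^4)$. Lyapunov's theorem gives asymptotic Normality.

*The variance estimator.* The fourth-moment bound gives $\sum_ge_g^2/s^2\to1$ in probability and $\max_g\mathrm{var}(e_g)=o(s^2)$. The latter implies $\sum_ge_gd_g=o_{\mathbb P}(s^2+\|d\|^2)$. Also $G\bar e^2=O_{\mathbb P}(s^2/G)$. So (S7) equals $\{1+o_{\mathbb P}(1)\}(s^2+\|d\|^2)$, and $\hat V/E\hat V\to1$ in probability. ∎

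**Proof of Theorem 6.1.** For the lower bound, use the proof of Theorem 4.2 with $H=0$, cutting each sequence into $\eta^{-3}$ blocks. That proof uses the budget only through $\sum_bk_b\le W$.

For the upper bound, suppose $T_i<M$. Then $\nabla Z_i=e_{T_i}-e_M$, where $e_t$ denotes a standard basis vector. Circulant matrices commute, so $\mathcal HZ_i=\Lambda^+(e_{T_i}-e_M)$. Since $\Lambda^+$ is symmetric with constant diagonal, the entries of this vector at $T_i$ and $M$ are opposite. By (S2),
$$(\mathcal HZ_i)_{T_i}=I(Z_i)/2.$$
If $T_i=M$, both sides vanish.

Given $T_i<M$, the variable $I(Z_i)$ has the same law as in step (I) with two changes on a circle of length $M$. By Lemma S4, the denominator is at most $W\ell$ and has mean at least $W(L-C)/\pi$ before rerandomization. Markov's inequality shows that the acceptance probability is $1-O(L^{-1/2})$.

The error of the estimator is $\sum_i(\mathcal Hm_i)_{T_i}$ divided by the denominator. Before rerandomization the summands are independent. By (S2), they are centered and have total variance $\sum_i\mathrm{sd}(m_i)^2\le WS^2$. Dividing by the acceptance probability and the squared threshold gives the result. ∎

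**Proof of Theorem 6.2.** Let $\nu$ be a maximizer. Put $\Sigma=\Sigma_\nu$, $B=(\Sigma^{1/2})^+$ and $\gamma=\mathrm{tr}\,\Sigma^{1/2}$, so that $\gamma^2=N\Gamma$.

Every $x=x(z)$ with $z\in\mathcal Z$ lies in the range of $\Sigma$. Otherwise $(1-\epsilon)\Sigma+\epsilon xx^\top$ would gain an eigenvalue of order $\epsilon$, while its other ordered eigenvalues would be at least $1-\epsilon$ times those of $\Sigma$. The trace of its square root would then exceed $\gamma$ for small $\epsilon$.

Differentiating at $\epsilon=0$ now gives $x^\top Bx\le\gamma$ for every $z\in\mathcal Z$. Since $E_\nu(x^\top Bx)=\gamma$, equality holds on the support of $\nu$.

The estimator $x^\top BY/x^\top Bx$ therefore has error $x^\top Bm/\gamma$. The matrix $B\Sigma B$ is an orthogonal projection that annihilates $1_N$. So the risk is
$$m^\top B\Sigma Bm/\gamma^2\le NS^2/\gamma^2=S^2/\Gamma.$$

For the lower bound, take $m=g+c1_N$ with $g\sim\mathcal N\{0,NS^2\Sigma^{1/2}/(4\gamma)\}$. Give $c$ and the constant effect independent $\mathcal N(0,\sigma_\mu^2)$ priors. Then $ES_m^2=S^2/4$, so $\mathbb P(S_m>S)\le1/4$. For every feasible assignment, the posterior precision of the effect is at most
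$$\frac{4\gamma\,x^\top Bx}{NS^2}+\frac2{\sigma_\mu^2}\le\frac{4\Gamma}{S^2}+\frac2{\sigma_\mu^2}.$$
Apply Lemma S6 and let $\sigma_\mu\to\infty$. ∎

**Proof of (3).** For fixed $M$, a pair at distance $r$ is discordant with probability tending to $(1-q^r)/2$. By the bounds on $\lambda_r$ in Section S1 and dominated convergence,
$$\frac{E_0I(Z)}W\to M\sum_{r\ge1}\frac{1-q^r}{2\pi(r^2-1/4)}=\frac{2\,\mathrm{artanh}(q^{1/2})}{\pi q^{1/2}} .$$
The series is summed using $1/(r^2-1/4)=2/(2r-1)-2/(2r+1)$ and $M(1-q)=2$. Lemma S5 with $\delta=1_N$ gives $\mathrm{var}_0\{I(Z)\}\le W\ell^2$, so $p\to1$ by Chebyshev's inequality. Substituting into the definition of $\kappa^2$ gives (3). ∎
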